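# Exact Asymptotic Limits of Nonlinear System Identification in a Fock Space Framework, for Ellipsoidal Input Classes

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Zyla and de Figueiredo identify a Volterra operator in a Bochner–Sobolev ball over a Fock space from $m$ given input-output pairs. We determine how accurate any deterministic method can be when the probing inputs are also optimized. The error is the worst output error over an ellipsoid of inputs whose semi-axes obey a power law of exponent $s$, such as a Sobolev ball.

For noiseless data the minimax error is asymptotic, with an explicit constant, to $m^{-s}\exp\{A(\log m)^{2s/(4s+1)}\}$ times a power of $\log m$. The lower bound allows adaptive probes of any amplitude. It is attained by the minimum norm solution with fixed probes of small amplitude.

For Sobolev balls we also find the error on $[0,T]$ under $\epsilon$-causality. Asymptotically it depends on $T$ and $\epsilon$ only through $\max(T,\epsilon)$.

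Finally we treat the orthogonal noise model of the same authors, for $s>1/2$, equal noise levels, and probes fixed in advance within the ellipsoid. We again obtain the exact asymptotic error, together with a regularization weight that attains it.

## 1. Introduction

We use the spaces of Zyla and de Figueiredo [1]. Let $I=[0,1]$ and $E=L^2(I)$, with inner products conjugate-linear in the first argument. Let $F=F_\rho(E)$ be the Fock space, in which

$$f(u)=(k_u,f),\qquad k_u=\exp\{(u,\cdot)/\rho\}.$$

Fix $n\ge0$ and positive weights $a_0,\dots,a_n$. A system is an element $V$ of $B=B_n^2(I,F)$, normed by

$$\|V\|^2=\sum_{i=0}^n a_i\int_I\|V_t^{(i)}\|_F^2\,dt .$$

Its output $V(u):t\mapsto V_t(u)$ lies in $Y=H_n^2(I)$, which carries the same weights. The a priori class is $C=\{V:\|V\|\le\gamma\}$.

The noiseless estimate of [1] is optimal for the probes that happen to be given. To ask how good the probes can be, one must specify the inputs on which the estimate will be used. We call

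$$K=\Big\{\sqrt\rho\sum_{j\ge1} b_jz_j\varphi_j:\ z_j\in\mathbb R,\ \sum_j z_j^2\le1\Big\}\tag{1.1}$$

an *ellipsoid of type $(s,c)$*, where $s,c>0$, if the $\varphi_j$ are real and orthonormal and

$$0<b_j=(c/j)^s\,(1+O(j^{-\kappa}))\quad\text{for some }\kappa>0 .\tag{1.2}$$

The error of an estimate $\hat V$ is

$$\sup_{u\in K}\|V(u)-\hat V(u)\|_Y .\tag{1.3}$$

This is one of the seminorms admitted in [1, Section 4].

**Problem 1.** A deterministic method chooses $u_1,\dots,u_m\in E$, possibly adaptively, observes $y_i=V(u_i)$, and returns an estimate. Find the infimum $\mathcal E_m$, over all such methods, of the worst error (1.3) for $V\in C$.

**Problem 2.** The probes are fixed in advance in $K$, with repetitions allowed. As in [1, (1.2), (1.3)], the data are

$$y_i=V(u_i)+v_i,\qquad (v_i,v_j)_Y=q\,\delta_{ij},\tag{1.4}$$

where $q>0$ is fixed. Find the infimum $\tilde{\mathcal E}_m$, over probes and estimates, of the worst error for $V\in C$ and noise satisfying (1.4).

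To state the solutions, put

$$\nu_c(x)=(c\log x)^{2s/(4s+1)},\qquad D_c(x)=\frac{\sqrt{\nu_c(x)}}{2\sqrt\pi\,\log x},$$

$$\Psi_c(m)=\frac1{\sqrt{2s}}\;D_c(m)^{s+1/2}\;e^{(2s+1/2)\nu_c(m)}\;m^{-s}.\tag{1.5}$$

The symbol $\sim$ means that the ratio tends to 1. We prove that

$$\mathcal E_m\sim\gamma\,\Psi_c(m),$$

and that suitable probes make the estimate of [1] attain this value. Thus that estimate cannot be improved asymptotically by any constant factor. For $s>1/2$ we obtain an equally precise formula for $\tilde{\mathcal E}_m$.

Section 2 counts the relevant Volterra monomials. Section 3 contains the main step: after a negligible fraction of these monomials is removed, no input can concentrate on the remaining ones more than a certain random input does. Problem 1 is solved in Section 4, its causal and $\epsilon$-causal versions in Section 5, and Problem 2 in Section 6. Section 7 gives an example.

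The framework of [1] was developed further by de Figueiredo and Dwyer [2]. The closest quantitative work known to us determines polynomial exponents of convergence in related infinite-dimensional problems. Gnewuch, Ritter and Rüßmann [3] treat integration and $L^2$-approximation for Gaussian kernels. Adcock, Dexter and Moraga [4] and Hoang, Wang and Zech [5] treat holomorphic maps on infinite-dimensional cubes. These problems have different classes or error criteria, and an exponent does not detect the factors multiplying $m^{-s}$ in (1.5).

For general bounded kernels and the uniform norm, Neumayer and Ullrich [6] show that $2m$ samples come within a factor 2 of the best $m$ linear measurements. In our setting we evaluate both quantities, and find that their ratio tends to 1 without oversampling.

Several of our tools are classical. Lemma 2.2 is a weighted version of the count of unordered factorizations due to Oppenheim [7] and to Szekeres and Turán [8]. Divisor counting is applied to kernel spectra of fixed degree in [9]. We also use the optimal recovery arguments of [10, 11], the averaging bound for widths of [12], coalescing interpolation nodes [13], and the design argument of Kiefer and Wolfowitz [14]. The new ingredient is Proposition 3.1, which converts a count of monomials into a sharp estimate holding uniformly on $K$.

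## 2. Developments Pertaining to Monomials and Poisson Sums

Fix an ellipsoid $K$ of type $(s,c)$, and put

$$r=\frac1{2s},\qquad p=2s+1 .$$

The letter $\alpha$ denotes a finitely supported sequence of nonnegative integers. It is *square-free* if every $\alpha_j\le1$. A *lower set* contains, with each $\alpha$, all $\beta\le\alpha$.

Let $\zeta_j=(\varphi_j,\cdot)/\sqrt\rho$. The monomials $\psi_\alpha=\zeta^\alpha/\sqrt{\alpha!}$ are orthonormal in $F$, and

$$k_u=\sum_\alpha\psi_\alpha(u)\,\psi_\alpha\qquad(u\in K).\tag{2.1}$$

In this section and the next, limits refer to a real parameter $\nu\to\infty$. It will play the role of the typical Volterra order. Define

$$\eta=c\,\nu^{-1-r},\quad L=\frac\nu\eta,\quad D=\frac{\eta}{\sqrt{4\pi\nu}},\quad M=De^{L+2\nu},\quad H=De^{\nu-2sL}.\tag{2.2}$$

Each of $\eta,L,D$ is a constant times a power of $\nu$. Introduce the weights

$$w_j=r\log(\nu/b_j^2),\qquad W(\alpha)=\sum_j\alpha_jw_j .$$

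For large $\nu$ all $w_j$ are positive. Since $w_j\to\infty$ with $j$, each set $\{W\le y\}$ is then a finite lower set.

For a summable sequence $\mu\ge0$, let $\mathbb P_\mu$ be the law under which the $\alpha_j$ are independent Poisson variables with means $\mu_j$. If $u\in K$ has coordinates $z_j$ in (1.1) and $\mu_j=\nu z_j^2$, then $\sum\mu_j\le\nu$ and

$$\psi_\alpha(u)^2=e^{-2sW(\alpha)}\frac{\mu^\alpha}{\alpha!}\le e^{\nu-2sW(\alpha)}\,\mathbb P_\mu(\alpha).\tag{2.3}$$

Under $\mathbb P_\mu$ the characteristic function of $W$ is

$$\chi_\mu(\xi)=\exp\sum_j\mu_j(e^{i\xi w_j}-1).$$

We use Selberg's functions [15]. For each bounded interval $J$ and each $\Omega>0$ there are continuous integrable functions $f_-\le1_J\le f_+$ with $\int f_\pm=|J|\pm2\pi/\Omega$, whose transforms $\hat f_\pm(\xi)=\int f_\pm(x)e^{-i\xi x}dx$ vanish outside $[-\Omega,\Omega]$. Since $|\hat f_+|\le\int f_+$, Fourier inversion gives

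$$\mathbb P_\mu(W\in J)\le\Big(|J|+\frac{2\pi}\Omega\Big)\frac1{2\pi}\int_{-\Omega}^{\Omega}|\chi_\mu(\xi)|\,d\xi .\tag{2.4}$$

**Lemma 2.1.** Uniformly on bounded subsets of $\operatorname{Re}z>0$,

$$\Phi(z):=\sum_je^{-(1+z)w_j}=\frac{\nu\eta}{z}+O(\nu^{-r}\log\nu).$$

*Proof.* We have $e^{-w_j}=\nu^{-r}b_j^{1/s}$. By (1.2) and the simple pole of the Riemann zeta function,

$$\sum_jb_j^{(1+z)/s}=c^{1+z}\sum_jj^{-1-z}+O(1)=\frac cz+O(1).$$

Multiply by $\nu^{-r-rz}$, and use $|\nu^{-rz}-1|\le r|z|\log\nu$ and $c\nu^{-r}=\nu\eta$. ∥

Put $\lambda_j=e^{-(1+\eta)w_j}$. Then

$$\sum_j\lambda_j=\nu+o(1),\qquad\sum_j\lambda_j^2\le\sum_je^{-2w_j}=O(\nu^{-2r}).\tag{2.5}$$

Call a function $h:\mathbb R\to[0,\infty)$ *regular* if it is bounded and has finitely many discontinuities.

**Lemma 2.2.** If $h$ is regular and vanishes on a right half-line, then

$$\sum_\alpha h(W(\alpha)-L)=M\Big(\int h(x)e^x\,dx+o(1)\Big).\tag{2.6}$$

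The same holds when the sum is restricted to square-free $\alpha$.

*Proof.* Fix $\Omega$ and write $v=\xi/\eta$. By Lemma 2.1, uniformly for $|\xi|\le\Omega$,

$$e^{-i\xi L}\chi_\lambda(\xi)=e^{\Phi(\eta-i\xi)-\Phi(\eta)-i\nu v}=(1+o(1))\exp\Big(-\frac{\nu v^2}{1-iv}\Big).$$

The modulus is $O(e^{-\nu/2})$ for $|v|\ge1$, and $O(e^{-\nu v^2/2})$ for $|v|\le1$. Hence (2.4) gives

$$\sup_y\ \mathbb P_\lambda(y\le W\le y+1)=O(D).\tag{2.7}$$

Now fix a bounded interval $J$. Fourier inversion, the substitution $v=y/\sqrt\nu$, and dominated convergence give

$$\mathbb E_\lambda f_\pm(W-L)=\frac{\eta}{2\pi\sqrt\nu}\Big(\hat f_\pm(0)\int e^{-y^2}dy+o(1)\Big)=D\big(\hat f_\pm(0)+o(1)\big).$$

Since $\Omega$ is arbitrary,

$$\mathbb P_\lambda(W-L\in J)=(|J|+o(1))D.\tag{2.8}$$

Consider the weighted count

$$N^*(y)=\sum_{W(\alpha)\le y}\frac1{\alpha!}=e^{\Phi(\eta)}\,\mathbb E_\lambda\big[e^{(1+\eta)W};\,W\le y\big].$$

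Summing (2.7) over unit intervals shows that $N^*(y)=O(De^{\nu+(1+\eta)y})$, uniformly in $y\in\mathbb R$. Use this bound for the left tail, and (2.8) on bounded ranges of $W-L$. Since $\eta L=\nu$, we obtain

$$N^*(L+x)\sim Me^x\quad\text{for each fixed }x.$$

Let $N(y)$ count all $\alpha$ with $W\le y$, and let $N_0(y)$ count the square-free ones. Then $N_0\le N^*\le N$. Every $\alpha$ is uniquely $\alpha'+2\beta$ with $\alpha'$ square-free, so

$$N(y)-N_0(y)=\sum_{\beta\ne0}N_0(y-2W(\beta))\le O(De^{\nu+(1+\eta)y})\Big(\prod_j(1-\lambda_j^2)^{-1}-1\Big).$$

At $y=L+x$ this is $o(M)$, by (2.5). Thus $N(L+x)/M$ and $N_0(L+x)/M$ both tend to $e^x$. The corresponding finite measures therefore converge weakly on every left half-line, which gives (2.6). ∥

## 3. A Uniform Estimate on the Input Class

We need the upper bound in (2.8), with the same constant, for every $\mu$ of total mass at most $\nu$. This is false as it stands, because $\mu$ may sit on a single coordinate and make $W$ lattice-valued. We show that the failure is confined to one small lower set, independent of $\mu$.

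Write $\mu(g)=\sum_j\mu_jg(j)$, and similarly $\alpha(g)$ and $\lambda(g)$. Fix $0<\delta<1/10$ and put $\Omega=2\pi/\delta^2$. Choose constants $A$, $v_0\in(0,1)$ and $A'$, in this order, such that

$$\int_0^Ay^2e^{-y}dy>2(1-\delta),\qquad 1-\cos y\ge(1-\delta)\frac{y^2}2\ \ \text{for }|y|\le v_0A,\qquad e^{-A'}<\frac{v_0^2}8 .$$

Define functions of $j$ with values in $[0,1]$ by

$$g_*(j)=(\eta w_j/A)^2\,1_{\{\eta w_j\le A\}},\qquad g_\xi(j)=\tfrac12(1-\cos\xi w_j)\,1_{\{\eta w_j\le A'\}} .$$

Let $\mathcal G$ consist of $g_*$ and of the $g_\xi$ with $\xi$ in a grid of spacing $\eta/\nu$ in $[v_0\eta,\Omega]$. Then $|\mathcal G|=O(L)$.

By Lemma 2.1, $\nu^{-1}\Phi(\eta-i\eta v)\to1/(1-iv)$ for each real $v$. By Lévy's continuity theorem, the measures with masses $\lambda_j/\nu$ at the points $\eta w_j$ converge weakly to $e^{-y}dy$ on $(0,\infty)$. So, for large $\nu$,

$$\lambda(g_*)\ge2(1-\delta)\nu/A^2.\tag{3.1}$$

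Also, uniformly for $v_0\eta\le\xi\le\Omega$,

$$\lambda(g_\xi)\ge\tfrac12\operatorname{Re}\big(\Phi(\eta)-\Phi(\eta-i\xi)\big)-\sum_{\eta w_j>A'}\lambda_j\ \ge\ \nu\Big(\frac{v_0^2}4-e^{-A'}-o(1)\Big).$$

Hence there is $a=a(\delta)>0$ such that $\lambda(g)\ge a\nu$ for all $g\in\mathcal G$ and all large $\nu$. Define

$$\Delta_\delta=\big\{\alpha:\ W(\alpha)\le L+\sqrt\nu,\ \text{ and }\ \alpha(g)\le(1-\delta)\lambda(g)\text{ for some }g\in\mathcal G\big\}.$$

Since every $g$ is nonnegative, $\Delta_\delta$ is a finite lower set.

**Lemma 3.1.** $|\Delta_\delta|=o(M)$.

*Proof.* If $\alpha$ is admitted by a given $g$, then

$$1\le\exp\big\{(1+\eta)(L+\sqrt\nu-W(\alpha))+\delta\big((1-\delta)\lambda(g)-\alpha(g)\big)\big\}.$$

Summing the right side over all $\alpha$, we see that the number admitted by $g$ is at most

$$e^{L+\nu+2\sqrt\nu+\delta(1-\delta)\lambda(g)}\prod_j\big(1-\lambda_je^{-\delta g(j)}\big)^{-1}.$$

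For $0\le x\le1$ we have $e^{-\delta x}\le1-(\delta-\delta^2/2)x$. By (2.5), the logarithm of the product is therefore at most $\nu-(\delta-\delta^2/2)\lambda(g)+o(1)$. Thus

$$|\Delta_\delta|\le O(L)\,e^{L+2\nu+2\sqrt\nu-\delta^2a\nu/2}=o(M).\qquad\parallel$$

**Lemma 3.2.** For all sufficiently large $\nu$ the following holds. If $\mu\ge0$ and $\sum\mu_j\le\nu$, and if $J\subset(-\infty,L+\sqrt\nu]$ is an interval of length at most $\delta$, then

$$\mathbb P_\mu(\alpha\notin\Delta_\delta,\ W\in J)\le(1+5\delta)\,\delta D .\tag{3.2}$$

*Proof.* Suppose first that $\mu(g)\le(1-2\delta)\lambda(g)$ for some $g\in\mathcal G$. The event in (3.2) forces $\alpha(g)>(1-\delta)\lambda(g)$. Since

$$\mathbb E_\mu e^{\delta\alpha(g)}=\exp\mu(e^{\delta g}-1)\le e^{(\delta+\delta^2)\mu(g)},$$

Markov's inequality bounds its probability by

$$\exp\big\{[-\delta(1-\delta)+(\delta+\delta^2)(1-2\delta)]\lambda(g)\big\}=e^{-2\delta^3\lambda(g)}\le e^{-2\delta^3a\nu}=o(D).$$

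Suppose next that $\mu(g)>(1-2\delta)\lambda(g)$ for every $g\in\mathcal G$. We estimate

$$-\log|\chi_\mu(\xi)|=\sum_j\mu_j(1-\cos\xi w_j).$$

For $|\xi|\le v_0\eta$, keep only the terms with $\eta w_j\le A$. By (3.1),

$$-\log|\chi_\mu(\xi)|\ge(1-\delta)\frac{\xi^2A^2}{2\eta^2}\,\mu(g_*)\ge(1-4\delta)\frac{\nu\xi^2}{\eta^2}.$$

For $v_0\eta\le|\xi|\le\Omega$, take a grid point $\xi'$ within $\eta/\nu$ of $|\xi|$. Then $|g_\xi-g_{\xi'}|\le A'/(2\nu)$, so

$$-\log|\chi_\mu(\xi)|\ge2\mu(g_{\xi'})-A'\ge a\nu-A'.$$

Together these estimates give

$$\frac1{2\pi}\int_{-\Omega}^\Omega|\chi_\mu|\le\frac{D}{\sqrt{1-4\delta}}+o(D).$$

By (2.4), the probability in (3.2) is at most $\delta(1+\delta)(1-4\delta)^{-1/2}D+o(D)$. Finally, $(1+\delta)(1-4\delta)^{-1/2}<1+5\delta$. All error terms were uniform in $\mu$ and $J$. ∥

**Proposition 3.1.** There are finite lower sets $\Delta=\Delta(\nu)$, with $|\Delta|=o(M)$, such that for every regular $h$ vanishing on a left half-line,

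$$\sup_{u\in K}\ \sum_{\alpha\notin\Delta}h(W(\alpha)-L)\,\psi_\alpha(u)^2\le H\Big(\int h(x)e^{-2sx}dx+o(1)\Big).\tag{3.3}$$

*Proof.* Let $\delta=\delta(\nu)\to0$ slowly enough that $|\Delta_\delta|\le\delta M$ and (3.2) both hold, and put $\Delta=\Delta_\delta$.

By (2.3), the terms with $W>L+\sqrt\nu$ contribute $O(e^{\nu-2sL-2s\sqrt\nu})=o(H)$. By (2.3) and (3.2), the other terms contribute at most

$$(1+5\delta)\,H\sum_{l\in\mathbb Z}\delta\sup_{l\delta\le x\le(l+1)\delta}h(x)e^{-2sx}.$$

These upper Riemann sums tend to the integral in (3.3). ∥

The next lemma supplies inputs for which (3.3) is sharp.

**Lemma 3.3.** For large $\nu$ there are $\eta'>0$ and inputs $u_\sigma\in K$, indexed by sign sequences $\sigma$, such that for square-free $\alpha$

$$\psi_\alpha(u_\sigma)=\sigma^\alpha\sqrt{\beta_\alpha},\qquad\beta_\alpha=e^{-(p+\eta')W(\alpha)}.$$

Uniformly for bounded $x=W(\alpha)-L$,

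$$\beta_\alpha=(1+o(1))\frac HM\,e^{-px}.\tag{3.4}$$

Moreover $\|u_\sigma\|\to0$ uniformly in $\sigma$.

*Proof.* Take $\eta'=\eta(1+\nu^{-1-r/2})$. By Lemma 2.1,

$$\Phi(\eta')=\nu-(1+o(1))\nu^{-r/2}\le\nu .$$

So the coordinates $z_j=\sigma_j\nu^{-1/2}e^{-(1+\eta')w_j/2}$ define a point $u_\sigma\in K$. The formula for $\psi_\alpha(u_\sigma)$ follows from $b_j^2=\nu e^{-2sw_j}$. Next, (3.4) follows from $\eta'L=\nu+o(1)$ and $H/M=e^{-pL-\nu}$. Finally, $\|u_\sigma\|^2\le\rho\sum_je^{-pw_j}=O(\nu^{-rp})$. ∥

Below, $\mathbb E_\sigma$ denotes the average over independent fair signs. The functions $\sigma^\alpha$, for square-free $\alpha$, are orthonormal with respect to it.

## 4. The Minimax Error in the Noiseless Case: Noncausal Systems

### 4.1. Geometrical Considerations

Define

$$d_m(K)=\inf_{\dim S\le m}\ \sup_{u\in K}\operatorname{dist}(k_u,S),$$

where $S$ runs over subspaces of $F$. Let $\bar d_m(K)$ be the same infimum over subspaces spanned by at most $m$ elements $k_{u_i}$ with $u_i\in K$.

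We shall use the following consequence of the Cauchy–Schwarz inequality:

$$\|t\mapsto(g,V_t)\|_Y\le\|g\|\,\|V\|\qquad(g\in F,\ V\in B).\tag{4.1}$$

**Lemma 4.1.** $\gamma\,d_m(K)\le\mathcal E_m\le\gamma\,\bar d_m(K)$. The upper bound uses only fixed probes in $K$ and the minimum norm solution [1, Theorem 4.1].

*Proof.* Run a given method on the zero system, and let $S$ be the span of the resulting $k_{u_i}$. Take unit vectors $f\perp S$ and $\theta\in Y$. The two systems $V_t=\pm\gamma\theta(t)f$ lie in $C$. They produce the same probes and data as the zero system, so one of them has error at least $\gamma|f(u)|$ at a given $u$. The supremum of $|f(u)|$ over such $f$ is $\operatorname{dist}(k_u,S)$. This proves the lower bound.

If $\hat V$ is the minimum norm solution, then $Z=V-\hat V$ is the orthogonal projection of $V$ onto the systems vanishing at all probes. Hence $\|Z\|\le\gamma$, and

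$$Z_t(u)=\Big(k_u-\sum_ic_ik_{u_i},\,Z_t\Big)$$

for all scalars $c_i$. Now apply (4.1). ∥

**Lemma 4.2.** If $\Lambda$ is a lower set with $|\Lambda|\le m$, then

$$\bar d_m(K)^2\le\sup_{u\in K}\sum_{\alpha\notin\Lambda}\psi_\alpha(u)^2 .$$

*Proof.* For small $\ell>0$ the probes

$$u^{(\alpha)}=\ell\sqrt\rho\sum_j\alpha_j\varphi_j,\qquad\alpha\in\Lambda,\tag{4.2}$$

belong to $K$. Since $\Lambda$ is a lower set, the span of their kernels contains

$$\prod_j\big((e^{\ell\zeta_j}-1)/\ell\big)^{\alpha_j}\qquad(\alpha\in\Lambda).$$

This is a difference quotient at 0 of the entire $F$-valued map $x\mapsto\exp\sum x_j\zeta_j$ in finitely many variables. It therefore tends to $\zeta^\alpha$ in $F$ as $\ell\to0$. The finitely many coefficients $\psi_\alpha(u)$, $\alpha\in\Lambda$, are bounded on $K$, so the claim follows from (2.1). ∥

### 4.2. Solution of Problem 1

**Lemma 4.3.** If $\nu\to\infty$ and $L=\log x+O(\nu)$, then $\nu=\nu_c(x)+o(1)$ and $D\sim D_c(x)$.

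*Proof.* We have $\nu=(cL)^{1/(2+r)}$ and $1/(2+r)=2s/(4s+1)$. Hence

$$\nu_c(x)=\nu\,(1+O(\nu/L))=\nu+O(\nu^{-r}).$$

The second claim follows from $D=\sqrt\nu/(2\sqrt\pi L)$. ∥

**Theorem 4.1.** For every ellipsoid $K$ of type $(s,c)$,

$$d_m(K)\sim\bar d_m(K)\sim\Psi_c(m),\qquad\text{and hence}\qquad\mathcal E_m\sim\gamma\,\Psi_c(m).$$

The minimum norm solution with suitable probes of the form (4.2) is asymptotically optimal.

*Proof.* By continuity, for large $m$ we can choose $\nu=\nu(m)\to\infty$ with $M=m$.

*Upper bound.* Fix $\delta>0$ and let $\Lambda=\Delta\cup\{W\le L-\delta\}$. This is a lower set. By Lemma 2.2 it has $(e^{-\delta}+o(1))M\le m$ elements. Apply Lemma 4.2, and Proposition 3.1 with $h=1_{(-\delta,\infty)}$, to get

$$\bar d_m(K)^2\le\big(e^{2s\delta}+o(1)\big)\frac H{2s}.$$

*Lower bound.* Let $\dim S\le m$. Let $Q$ be the orthogonal projection onto the closed span of the square-free monomials, and let $\Pi$ be the orthogonal projection onto $QS$. By Lemma 3.3,

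$$\mathbb E_\sigma\operatorname{dist}(k_{u_\sigma},S)^2\ge\mathbb E_\sigma\|(1-\Pi)Qk_{u_\sigma}\|^2=\sum_{\alpha\text{ square-free}}\beta_\alpha\big(1-\|\Pi\psi_\alpha\|^2\big).$$

The numbers $\|\Pi\psi_\alpha\|^2$ lie in $[0,1]$ and have sum at most $m$. So the right side is at least the sum of all but the $m$ largest $\beta_\alpha$.

Now $\beta_\alpha$ decreases with $W(\alpha)$. For large $m$, Lemma 2.2 shows that more than $m$ square-free indices satisfy $W\le L+\delta$. For fixed $X>\delta$, Lemma 2.2 and (3.4) therefore give

$$d_m(K)^2\ge\sum_{\substack{\alpha\text{ square-free}\\ \delta<W-L\le X}}\beta_\alpha=H\Big(\int_\delta^Xe^{-2sx}dx+o(1)\Big).$$

Let $\delta\to0$ and $X\to\infty$. Since $d_m\le\bar d_m$, both $d_m^2$ and $\bar d_m^2$ are asymptotic to $H/(2s)$.

It remains to evaluate $H$. The equation $M=m$ gives $e^{-L}=De^{2\nu}/m$. Hence $L=\log m+O(\nu)$ and

$$H=D^{2s+1}e^{(4s+1)\nu}m^{-2s}.$$

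Lemma 4.3 yields $H/(2s)\sim\Psi_c(m)^2$, and Lemma 4.1 completes the proof. ∥

**Remarks.**

(a) The lower bound is unchanged if each experiment returns $t\mapsto(g_i,V_t)$ for an arbitrary, adaptively chosen $g_i\in F$. In Lemma 4.1 one simply takes $S=\operatorname{span}\{g_i\}$. Direct linear measurements of the Volterra kernels at each time are thus asymptotically no better than input-output experiments.

(b) On real inputs, the Gaussian kernel $\exp(-\|u-v\|^2/2\rho)$ has feature vectors $e^{-\|u\|^2/2\rho}k_u$. The extra factor does not change spans, is at most 1, and tends to 1 at the inputs $u_\sigma$. So the analogues of $\bar d_m$ and $d_m$ for this kernel are also asymptotic to $\Psi_c(m)$. By [6, Propositions 4.1 and 4.2], they equal the linear sampling width and the Gelfand width of its unit ball in the uniform norm on $K$.

## 5. Causal and $\epsilon$-Causal Systems

In this section $s\ge1$ is an integer, and the input class is the real Sobolev ball

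$$K=\Big\{u\in H_s^2(I)\text{ real}:\ \int_I\big(u^2+(u^{(s)})^2\big)\le R^2\Big\}.\tag{5.1}$$

Let $P_t$ be multiplication by $1_{[0,t]}$, and put $\Pi_tf=f\circ P_t$. The map $\Pi_t$ restricts every Volterra kernel to times at most $t$. It is an orthogonal projection in $F$, and $\Pi_tk_u=k_{P_tu}$. For $0\le\epsilon\le1$ consider the closed subspace

$$B_\epsilon=\{V\in B:\ \Pi_{\max(t,\epsilon)}V_t=V_t\ \text{ for a.e. }t\}.$$

This is the pointwise form of [1, Definitions 5.1 and 5.2]. The value $\epsilon=0$ means strict causality, while $\epsilon=1$ imposes no constraint.

**Problem 1a.** In Problem 1, replace $C$ by $C\cap B_\epsilon$, and take the integrals defining the norm in (1.3) over $[0,T]$ only, where $0<T\le1$. Find the resulting minimax error $\mathcal E_m(T,\epsilon)$.

**Lemma 5.1.** For $0<\tau\le1$, the set $P_\tau K$ is an ellipsoid of type $(s,c_\tau)$, where

$$c_\tau=\frac\tau\pi\Big(\frac{R^2}\rho\Big)^{1/(2s)}.$$

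*Proof.* The set is the image of a Hilbert ball under a compact operator, and hence is an ellipsoid.

Let $U$ be the ball (5.1) on $[0,\tau]$. Let $U_{\rm per}$ and $U_0$ be its sections given by periodic and by zero boundary conditions on the derivatives of order less than $s$. Both $P_\tau K$ and $U_{\rm per}$ lie between $U_0$ and $U$, and $U_0$ has codimension $2s$ in $U$. By the min-max principle, for $j>2s$ the $j$th semi-axis of $P_\tau K$ lies between the semi-axes of $U_{\rm per}$ with indices $j+2s$ and $j-2s$. By Fourier series, the $j$th semi-axis of $U_{\rm per}$ is

$$R\big(1+(2\pi\lfloor j/2\rfloor/\tau)^{2s}\big)^{-1/2}=R\Big(\frac{\tau}{\pi j}\Big)^s(1+O(1/j)).\qquad\parallel$$

**Theorem 5.1.** For the input class (5.1), fixed $T$ and $\epsilon$, and $\tau=\max(T,\epsilon)$,

$$\mathcal E_m(T,\epsilon)\sim\gamma\,\Psi_{c_\tau}(m).$$

This is attained by the minimum norm interpolant in $B_\epsilon$, with fixed probes in $K$ that depend on $\tau$.

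*Proof.* By Theorem 4.1 and Lemma 5.1, it suffices to prove

$$\gamma\,d_m(P_\tau K)\le\mathcal E_m(T,\epsilon)\le\gamma\,\bar d_m(P_\tau K).$$

Let $\hat V$ be the minimum norm interpolant in $B_\epsilon$ for probes $u_i\in K$. Then $Z=V-\hat V$ belongs to $B_\epsilon$, has norm at most $\gamma$, and vanishes at the probes. For almost every $t<T$ we have $Z_t=\Pi_\tau Z_t$, so

$$Z_t(u)=\Big(k_{P_\tau u}-\sum_ic_ik_{P_\tau u_i},\,Z_t\Big).$$

The upper bound follows from (4.1).

For the lower bound, define $S$ as in Lemma 4.1. Choose a number $\tau'$ and a smooth function $\theta$ with $\|\theta\|_Y=1$ as follows.

- If $T\le\epsilon$, take $\tau'=\tau$, and $\theta$ supported in $(0,T)$.
- If $T>\epsilon$, take any $\tau'\in(0,T)$, and $\theta$ supported in $(\tau',T)$.

For each unit vector $f\in\Pi_{\tau'}F$ orthogonal to $\Pi_{\tau'}S$, the systems $\pm\gamma\theta f$ lie in $C\cap B_\epsilon$ and give zero data. The supremum of $|f(u)|$ over such $f$ is $\operatorname{dist}(k_{P_{\tau'}u},\Pi_{\tau'}S)$. Hence

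$$\mathcal E_m(T,\epsilon)\ge\gamma\,d_m(P_{\tau'}K).$$

In the second case let $\tau'\uparrow T$ with $m$ fixed. Since $K$ is compact in $E$, we have $k_{P_{\tau'}u}\to k_{P_Tu}$ uniformly on $K$, and the widths converge. ∥

**Remark.** The theorem gives the cost of assuming only $\epsilon$-causality in place of strict causality. The ratio $\mathcal E_m(T,\epsilon)/\mathcal E_m(T,0)$ tends to 1 if $\epsilon\le T$. If $\epsilon>T$, it grows faster than every power of $\log m$. The asymptotic error does not depend on the order $n$ or the weights $a_i$ of the space $B$.

## 6. The Minimax Error in the Noisy Case

We return to noncausal systems and to an ellipsoid $K$ of type $(s,c)$. Following [1, Section 6], but with an adjustable weight $\omega>0$, let $\hat V$ minimize

$$\|V\|^2+\omega\sum_{i=1}^m\|V(u_i)-y_i\|_Y^2\tag{6.1}$$

over $B$. The choice in [1] is $\omega=1/q$. Write $g\otimes g$ for the operator $f\mapsto(g,f)g$.

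**Lemma 6.1.** Fix probes $u_i\in K$.

(a) For $V\in C$, $u\in K$, and noise satisfying (1.4),

$$\|V(u)-\hat V(u)\|_Y^2\le(\gamma^2+\omega q)\Big(k_u,\big(1+\omega\textstyle\sum_ik_{u_i}\otimes k_{u_i}\big)^{-1}k_u\Big).$$

(b) If $\|f\|\le\gamma$ and $\sum_i|f(u_i)|^2\le q$, then every estimate has worst error at least $\sup_{K}|f|$.

*Proof.* (a) Let $G$ be the Gram matrix of the $k_{u_i}$, which is real. The normal equations for (6.1) give

$$\hat V(u)=\sum_i c_iy_i,\qquad(c_i)=(G+\omega^{-1})^{-1}\big(k_{u_i}(u)\big)_i .$$

Put $g=k_u-\sum c_ik_{u_i}$. The same coefficients minimize $\|g\|^2+\omega^{-1}\sum c_i^2$, and the minimum is the inner product displayed in (a). By (4.1) and (1.4), the error at $u$ is at most $\gamma\|g\|+(q\sum c_i^2)^{1/2}$. Now use the Cauchy–Schwarz inequality.

(b) Fix a unit vector $\theta\in Y$. The matrix $q\delta_{ij}-\overline{f(u_i)}f(u_j)$ is positive semidefinite, so it is the Gram matrix of some $y_1,\dots,y_m\perp\theta$. These data are consistent with both systems $\pm\theta f$, because $v_i=y_i\mp f(u_i)\theta$ satisfies (1.4). ∥

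From now on take

$$\omega=\frac{2s\gamma^2}q,\qquad\vartheta=\omega m,$$

and determine $\nu$ by $e^{pL+\nu}=\vartheta$. Then

$$\vartheta H=M,\qquad L=\log m^{1/p}+O(\nu),\qquad M=m^{1/p+o(1)}.\tag{6.2}$$

We also need the integral

$$I_p=\int_{\mathbb R}\frac{e^x\,dx}{1+e^{px}}=\frac{\pi/p}{\sin(\pi/p)} .$$

**Lemma 6.2.** Let $\Gamma$ be the average of $k_u\otimes k_u$ under a probability measure on $K$. Uniformly in that measure,

$$\operatorname{tr}\,\vartheta\Gamma(1+\vartheta\Gamma)^{-1}\le(I_p+o(1))M .$$

*Proof.* Put $x_\alpha=\vartheta(\psi_\alpha,\Gamma\psi_\alpha)$. The range of $\Gamma$ lies in the closed span of the $\psi_\alpha$. By Jensen's inequality for spectral measures, the trace is at most $\sum_\alpha x_\alpha/(1+x_\alpha)$.

For $x\ge0$ and real $a$ we have

$$\frac x{1+x}\le a^2+(1-a)^2x .$$

Let $h(x)$ equal 1 for $x<-X$, equal $(1+e^{px})^{-1}$ for $|x|\le X$, and equal 0 for $x>X$. Use $a=1$ for $\alpha\in\Delta$, and $a=h(W(\alpha)-L)$ otherwise. Lemma 2.2, Proposition 3.1 and $\vartheta H=M$ bound the trace by

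$$M\Big(\int h^2e^x\,dx+\int(1-h)^2e^{-2sx}\,dx+o(1)\Big).$$

As $X\to\infty$, the sum of the two integrals tends to $I_p$. ∥

**Lemma 6.3.** If $s>1/2$, there are $u_1,\dots,u_m\in K$ such that

$$\sup_{u\in K}\Big(k_u,\big(1+\omega\textstyle\sum_ik_{u_i}\otimes k_{u_i}\big)^{-1}k_u\Big)\le(I_p+o(1))H .$$

*Proof.* The map $u\mapsto k_u\otimes k_u$ is continuous in trace norm on the compact set $K$. So the operators $\Gamma$ of Lemma 6.2 form a compact convex set. As in [14], choose one maximizing $\log\det(1+\vartheta\Gamma)$.

Put $\Sigma=1+\vartheta\Gamma$ and $g_u=\sqrt\vartheta\,\Sigma^{-1/2}k_u$. The derivative of the objective in the direction $k_u\otimes k_u-\Gamma$ is nonpositive. Therefore

$$\|g_u\|^2\le d:=\operatorname{tr}\,\vartheta\Gamma\Sigma^{-1}\le(I_p+o(1))M\qquad(u\in K).$$

Draw the $u_i$ independently from a measure representing $\Gamma$. Then

$$\Sigma^{-1/2}\Big(1+\omega\sum_ik_{u_i}\otimes k_{u_i}\Big)\Sigma^{-1/2}-1=\frac1m\sum_i\big(g_{u_i}\otimes g_{u_i}-\mathbb E\,g_{u_i}\otimes g_{u_i}\big).$$

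The mean square Hilbert–Schmidt norm of the right side is at most $d^2/m$. This tends to 0 by (6.2), because $p>2$. So some realization satisfies

$$1+\omega\sum_ik_{u_i}\otimes k_{u_i}\ge(1-o(1))\,\Sigma .$$

For these probes the required supremum is at most $(1+o(1))\,d/\vartheta\le(I_p+o(1))H$. ∥

**Theorem 6.1.** Let $K$ be of type $(s,c)$ with $s>1/2$, and let $p=2s+1$. Then

$$\tilde{\mathcal E}_m^{\,2}\sim\frac{\pi\gamma^2}{\sin(\pi/p)}\;D_c(m^{1/p})\;e^{(2-1/p)\,\nu_c(m^{1/p})}\Big(\frac{q}{2s\gamma^2m}\Big)^{2s/p}.\tag{6.3}$$

This is attained by the minimizer of (6.1) with $\omega=2s\gamma^2/q$ and the probes of Lemma 6.3.

*Proof.* Since $\gamma^2+\omega q=p\gamma^2$, Lemmas 6.1(a) and 6.3 give

$$\tilde{\mathcal E}_m^{\,2}\le(1+o(1))\,pI_p\gamma^2H .$$

For the lower bound, let $h_0(x)=1/(2\cosh(px/2))$. Then $h_0^2=-p^{-1}\frac{d}{dx}(1+e^{px})^{-1}$. Integration by parts, followed by the identity $h_0^2\,(e^x+e^{-2sx})=e^x/(1+e^{px})$, gives

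$$\int h_0^2e^x\,dx=\frac{I_p}p,\qquad\int h_0^2e^{-2sx}dx=\frac{2sI_p}p .$$

Fix $X>0$ and put $h=h_01_{[-X,X]}$, for which both integrals are strictly smaller. Define

$$f_\sigma=\gamma\Big(\frac{p}{I_pM}\Big)^{1/2}\sum_{\substack{\alpha\text{ square-free}\\ \alpha\notin\Delta}}\sigma^\alpha\,h(W(\alpha)-L)\,\psi_\alpha .$$

For large $m$, Lemma 2.2 gives $\|f_\sigma\|\le\gamma$ for every $\sigma$. By Proposition 3.1, for large $m$ and any probes in $K$,

$$\mathbb E_\sigma\sum_{i=1}^m|f_\sigma(u_i)|^2\le\frac{\gamma^2p}{I_pM}\cdot mH\cdot\frac{2sI_p}{p}=\frac{2s\gamma^2}{\omega}=q .$$

Thus some $f_\sigma$ satisfies the hypotheses of Lemma 6.1(b).

Evaluate it at the input with the same signs. By Lemmas 3.3 and 2.2, and since $|\Delta|=o(M)$,

$$f_\sigma(u_\sigma)=\gamma\Big(\frac{pH}{I_p}\Big)^{1/2}\Big(\int_{-X}^X\frac{e^x\,dx}{1+e^{px}}+o(1)\Big).$$

This value does not depend on $\sigma$ or on the probes. Letting $X\to\infty$, we conclude that $\tilde{\mathcal E}_m^{\,2}\sim pI_p\gamma^2H$.

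Finally, $e^{pL+\nu}=\vartheta$ gives $H=De^{(2-1/p)\nu}\vartheta^{-2s/p}$. Formula (6.3) follows from (6.2) and Lemma 4.3. ∥

## 7. Example

Take $\rho=1$ and the real inputs satisfying $\int_0^1(u^2+\dot u^2)\le1$. Then $s=1$ and $c=1/\pi$. For noncausal systems, and equally for causal or $\epsilon$-causal systems on the whole interval, the noiseless minimax error is

$$\mathcal E_m\sim\frac{\gamma}{4\pi^{21/20}}\cdot\frac{\exp\{\tfrac52(\pi^{-1}\log m)^{2/5}\}}{m\,(\log m)^{6/5}} .$$

If the system is known to be linear, the argument of Lemma 4.1 reduces Problem 1 to the width of the ellipsoid itself. The error is then $\gamma b_{m+1}\sim\gamma/(\pi m)$. Nonlinearity thus costs more than every power of $\log m$, and less than every positive power of $m$.

The choice of probes matters. The simulation in [1, Section 7] uses $1$, $\sin2\pi lt$ and $\cos2\pi lt$. The unit vector

$$f(u)=2\int_0^1u(t)\sin2\pi t\,dt\int_0^1u(t)\cos2\pi t\,dt$$

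of $F$ vanishes at all of these, for every $l$, but it does not vanish on $K$. With such probes the worst error in Problem 1 does not tend to zero, however many frequencies are used.

## 8. Conclusion

For ellipsoidal input classes, the estimates of Zyla and de Figueiredo reach the exact asymptotic limit of deterministic identification once the probes are chosen properly. In Problem 2, with $s>1/2$, this holds after their data weight is multiplied by $2s\gamma^2$.

The formulas are asymptotic, and we make no claim about their accuracy for moderate $m$. The noiseless probes (4.2) coalesce at the origin and rely on exact data. The probes of Theorem 5.1 depend on the horizon, and we leave open whether one family of probes can be asymptotically optimal for all $T$ at once.
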